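\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\N}{\mathcal N}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A Lower Bound for Multilevel Correction Methods for Nonlinear Eigenvalue Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A lower bound is proved for correction schemes for $-\Delta u+f(x,u)=\lambda u$ on a convex polytope in dimension $d=2,3$. In its $k$-th step, such a scheme solves a nonlinear problem with $D_k$ test functions and reads $f$, with all its derivatives in $u$, along the solution. All other work, including linear solves, is free. If $f$ ranges over a small Lipschitz neighbourhood of a smooth nonlinearity with a nondegenerate eigenpair, every deterministic scheme has worst-case error at least $\prod_k cD_k^{-2/d}$. The multilevel correction step with exact linear solves attains this rate up to the value of $c$. So the accuracy of $N$ linear finite elements requires $\prod_k(CD_k)\gtrsim N$. We also find the sharp order of the coarse mesh condition, and the sharp exponents when $r\ge2$ derivatives of $f$ are bounded.
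\end{abstract}

\section{Introduction}
Two-grid and multilevel correction methods replace a large nonlinear problem by large linear problems and small nonlinear ones \cite{Xu,LinXie}. For nonlinear eigenvalue problems, Xie \cite{Xie} alternates a fixed-point or Newton step on a fine mesh with a nonlinear solve in a coarse space $V_H$ enlarged by one function. If $H$ is small, $O(\log N)$ such corrections give the accuracy of a finite element space of dimension $N$. Only a Lipschitz bound on the nonlinearity is used, even for the Newton step \cite[Assumptions B and C]{Xie}.

Later work has extended and sharpened this analysis. Jia, Xie, Xie and Xu \cite{Jia} allow inexact linear solves, with a contraction factor of order $H$ when the solves are exact. Xie and Xu \cite{XieXu} treat semilinear equations with Lipschitz nonlinearities. Dang, Wang, Xie and Zhou \cite{Dang} obtain the factor $H^2$ for linear eigenvalue problems. Xu, Xie and Yue \cite{XXY} analyze a Newton multigrid method using a Lipschitz bound on the derivative. These are upper bounds for particular algorithms. They leave open whether adaptive coarse spaces, stored iterates or better linearizations could save most of the corrections.

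The aim of this paper is to show that, in the worst case over Lipschitz nonlinearities, they cannot. We consider all deterministic schemes which learn $f$ through nonlinear problems of sizes $D_1,D_2,\ldots$ and through the derivatives of $f$ along the solutions of these problems (Definition \ref{def:scheme}). The domain is a convex polygon or polyhedron. The function $f$ ranges over a small neighbourhood, measured with $r$ derivatives in $u$, of a given smooth nonlinearity with a nondegenerate eigenpair. The best possible worst-case error after $n$ steps then lies between two expressions of the form
\begin{equation}\label{law}
\prod_{k=1}^n\big(C D_k^{-2/d}\big)^{r^{n+1-k}},
\end{equation}
which differ only in the constant $C$. This holds for the eigenvalue and for the eigenfunction, in $L^2$ and in $H^1$. For $r=1$, the setting of \cite{Xie}, the fixed-point correction of that paper attains the rate. With steps of bounded size, the accuracy $N^{-2/d}$ takes order $\log N$ steps if $r=1$ and order $\log\log N$ steps if $r\ge2$.

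We know of no earlier lower bound for this class of schemes. We use the resisting oracle method of Nemirovski and Yudin \cite{NY}. Limits on the order of iterations that use derivatives are classical for scalar equations \cite{BWW}, and a $\log\log$ bound is known for second-order optimization \cite{ASS}. A single factor $D^{-2/d}$ is a Sobolev $n$-width, and the extreme point argument in Lemma \ref{lem:osc} comes from that theory \cite{Pinkus}.

The new difficulty is to make these factors multiply. Since $f$ acts pointwise, an iterate reveals $f$ on the graph of the eigenfunction wherever the two functions meet, and the scheme can concentrate its test functions to make them nearly meet on large sets. Our construction runs as follows: (1) keep $f$ undecided in a thin tube around the graph of the eigenfunction; (2) add an oscillating load which the small problem cannot detect and which moves the eigenfunction away from its solution on a substantial set; (3) for $r=1$, add a nonnegative load which frees most of the lost region; (4) shrink the tube and repeat.

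The paper is organized as follows. Section 2 states the problem and defines correction schemes. Sections 3 and 4 construct the two kinds of loads. Section 5 proves both bounds in (\ref{law}). Section 6 applies them to the work and the coarse mesh condition of the multigrid method. Section 7 contains some concluding remarks.

\section{Correction schemes for nonlinear eigenvalue problem}
Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded convex polytope and $V=H_0^1(\Omega)$. We write $(\cdot,\cdot)$ for the $L^2$ inner product and $\|\cdot\|_0$, $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the $L^2$, $H^1$ and maximum norms. The problem is to find $(\lambda,u)\in\R\times V$ such that
\begin{equation}\label{problem}
-\Delta u+f(x,u)=\lambda u\ \text{ in }\Omega,\qquad \|u\|_0=1 .
\end{equation}
The constants $c,C$, and those hidden in $\lesssim$, depend only on $\Omega$, the mesh regularity, and the data $f_0,\lambda_0,u_0,r,\kappa$ below. Those in this section and in Lemma \ref{lem:resp} are independent of $r$ and $\kappa$.

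Let $T$ be the inverse of the Dirichlet Laplacian. It maps $L^2$ boundedly into $H^2\subset C(\overline\Omega)$ \cite{Grisvard}, so $\|T\xi\|_0\lesssim\|\xi\|_{L^1}$ by duality. The Dirichlet eigenvalues satisfy $\nu_j\gtrsim j^{2/d}$.

Linear finite element spaces $V_H$ are built on uniformly shape-regular and quasi-uniform simplicial meshes, so $\dim V_H\approx H^{-d}$. For a closed subspace $W\subset V$, let $P_W$ be the Ritz projection and $T_W=P_WT$. If $V_H\subset W$, the standard estimates \cite{BS} give
\begin{equation}\label{fem}
\|(I-P_W)v\|_0\lesssim H\|(I-P_W)v\|_1,\qquad \|(T-T_W)\xi\|_1\lesssim H\|\xi\|_0 .
\end{equation}

{\bf Assumption A}: The function $f_0=f_0(x,t)$ belongs to $C^\infty(\overline\Omega\times\R)$, and $\partial_tf_0$, $\partial_t^2f_0$ are bounded. The pair $p_0=(\lambda_0,u_0)$ solves (\ref{problem}) for $f_0$ and is nondegenerate, that is,
\[
-\Delta z+(\partial_tf_0(\cdot,u_0)-\lambda_0)z=\gamma u_0,\qquad (u_0,z)=0,
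\]
has only the zero solution $(\gamma,z)\in\R\times V$.

This holds for any simple eigenvalue of a linear problem with smooth potential. It also holds for the ground state of the defocusing Gross--Pitaevskii equation with smooth potential \cite{CCM}, once the cubic term is cut off beyond the range of $u_0$.

{\bf Assumption B}: For an integer $r\ge1$, $f$ belongs to the class $\F_r$ of functions $f_0+\phi$ such that $\phi,\partial_t\phi,\ldots,\partial_t^{r-1}\phi$ are continuous and bounded by $\kappa$, and $\partial_t^{r-1}\phi$ is $\kappa$-Lipschitz in $t$. Here $\kappa>0$ is fixed and sufficiently small in terms of $\Omega$, $f_0$ and $p_0$.

For a pair $p=(\mu,w)$ and $*\in\{0,\infty\}$, put $\|p\|_*=|\mu|+\|w\|_*$. Let $E_0=L^2(\Omega)$, $E_\infty=C(\overline\Omega)$, and
\[
\N_f(p)=\mu w-f(\cdot,w),\qquad \Phi(p)=\Big(\tfrac12(\|w\|_0^2-1),\ w-T\N_{f_0}(p)\Big).
\]

\begin{lemma}\label{lem:stab}
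There are $\rho\in(0,1/2]$ and $\delta>0$ with the following property. Let $B_*\subset\R\times E_*$ be the closed ball of radius $\rho$ about $p_0$. Then $\Phi'$ is Lipschitz and has a uniformly bounded inverse on $B_*$. If $\Psi:B_*\to E_*$ is $\delta$-Lipschitz and $\|\Psi(p_0)\|_*\le\delta$, then $\Phi(p)=(0,\Psi(p))$ has exactly one solution $p^\sharp\in B_*$, and
\begin{equation}\label{stab}
\|p-p^\sharp\|_*\lesssim\|\Phi(p)-(0,\Psi(p))\|_*,\qquad\forall p\in B_* .
\end{equation}
\end{lemma}
\begin{proof}
We have
\[
\Phi'(p)(\gamma,z)=\big((w,z),\ z-T(\gamma w+\mu z-\partial_tf_0(\cdot,w)z)\big).
\]
This is Lipschitz in $p$; for $*=0$ use $T:L^1\to L^2$. The operator $\Phi'(p_0)$ is an injective compact perturbation of the identity, hence invertible. For small $\rho$ and then small $\delta$, the map $p\mapsto p-\Phi'(p_0)^{-1}(\Phi(p)-(0,\Psi(p)))$ is a $\frac12$-contraction of $B_*$ into itself. All claims follow.
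\end{proof}

The choice $\Psi(p)=-T(f-f_0)(\cdot,w)$ shows that each $f\in\F_1\supset\F_r$ has exactly one eigenpair $p_f=(\lambda,u)$ in $B_0$. It lies in $B_\infty$ too, and
\begin{equation}\label{lip}
\|p_f-p_{f'}\|_\infty\le C_0\|f-f'\|_\infty .
\end{equation}
This is the eigenpair to be computed.

Now let $V_H\subset W$ with $H\le H_0$, where $H_0\le1$ is a small constant. Subtracting $(T-T_W)\N_f(p)$ from $\Psi$ shows that the Galerkin problem $w=T_W\N_f(p)$, $\|w\|_0=1$, has exactly one solution $p_W=(\lambda_W,u_W)$ in $B_0$. For $W\subset W'\subset V$, including $W'=V$,
\begin{equation}\label{gal}
\|p_{W'}-p_W\|_0\lesssim\|(I-P_W)u_{W'}\|_0,\qquad
\|u_{W'}-u_W\|_1\lesssim\|(I-P_W)u_{W'}\|_1 .
\end{equation}
The first bound is (\ref{stab}) at $p_{W'}$. The second follows from it and from $P_Wu_{W'}-u_W=T_W(\N_f(p_{W'})-\N_f(p_W))$.

Thus Assumptions A1 and A2 of \cite{Xie} hold uniformly on $\F_1$ for the spaces used there. So does its Assumption B, and its Assumption C holds for the differentiable members of $\F_1$.

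\begin{definition}\label{def:scheme}
A \emph{correction step of size} $D\ge1$ is given by test functions $y_1,\ldots,y_D\in L^2(\Omega)$ and an arbitrary set $U\subset\R\times C(\overline\Omega)\times\R^D$. For every $f\in\F_r$ compatible with the earlier answers, exactly one pair $(\mu,w)$ must satisfy
\begin{equation}\label{step}
\big(\mu,\ w,\ (f(\cdot,w),y_1),\ldots,(f(\cdot,w),y_D)\big)\in U .
\end{equation}
The \emph{answer} consists of $(\mu,w)$ and, for every $x$, the germ of $t\mapsto f(x,t)$ at $t=w(x)$.

A \emph{correction scheme} chooses each step as a function of the earlier answers. After step $n$ it outputs a pair $(\widehat\lambda_n,\widehat u_n)\in\R\times L^2(\Omega)$, which may be any function of the first $n$ answers.
\end{definition}

\begin{remark}
Computing $p_W$ for a finite element subspace $W\supset V_H$ is a step of size $\dim W$. Uniquely solvable Petrov--Galerkin problems are steps as well. Evaluating $f$ and its derivatives along a prescribed function is a step of size one. Linear solves with known coefficients, on any mesh and with any shift, are free, and so is storage. In particular, Algorithm 5.1 of \cite{Xie} is a correction scheme with either of its two corrections. A finite scheme can be continued by dummy steps.
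\end{remark}

\section{One resisting step based on an oscillating load}
In this section we show how to answer one correction step while leaving much of $f$ undecided. We first describe how the eigenpair responds to a load. For $g\in C(\overline\Omega)$ with $\|g\|_\infty\le\kappa$, let $p_g=(\lambda_g,u_g)$ be the eigenpair for $f_0(x,t)+g(x)$. Then $\Phi(p_g)=(0,-Tg)$.

\begin{lemma}\label{lem:resp}
There are linear maps $R=R_g:L^2(\Omega)\to C(\overline\Omega)$ with
\begin{equation}\label{R}
\|R\xi\|_0\lesssim\|T\xi\|_0,\qquad (R\xi,\xi)\ge(T\xi,\xi)-C_1\|T\xi\|_0^2,
\end{equation}
and an open cube $\omega\Subset\Omega$ with $|\omega|\le1$, such that the following holds whenever $g$ and $g+\xi$ are continuous and bounded by $\kappa$. First,
\begin{equation}\label{rem}
\|u_{g+\xi}-u_g+R\xi\|_0\lesssim\|T\xi\|_0^2 .
\end{equation}
Second, if $\xi\ge0$ is supported in $\omega$, then
\begin{equation}\label{pos}
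u_g-u_{g+\xi}\ge\|\xi\|_{L^1}\ \text{ on }\omega,\qquad |\lambda_{g+\xi}-\lambda_g|\gtrsim\|\xi\|_{L^1}.
\end{equation}
\end{lemma}
\begin{proof}
Define $(\gamma,R\xi)=\Phi'(p_g)^{-1}(0,T\xi)$. Then $R\xi=T\xi+T\zeta$ with $\|\zeta\|_0\lesssim\|T\xi\|_0$, which gives (\ref{R}) and the continuity of $R\xi$. By (\ref{stab}),
\begin{equation}\label{dp}
\|p_{g+\xi}-p_g\|_0\lesssim\|T\xi\|_0\lesssim\|\xi\|_{L^1}.
\end{equation}
Expanding $\Phi(p_{g+\xi})-\Phi(p_g)=(0,-T\xi)$ at $p_g$ gives (\ref{rem}).

The first component of $\Phi'(p_0)^{-1}(0,v)$ equals $(\zeta_0,v)$ for some $\zeta_0\in L^2$. Since $\Phi'(p_0)(1,0)=(0,-Tu_0)$, the continuous function $\psi=T\zeta_0$ is not zero. Both eigenpairs lie within $C\kappa$ of $p_0$, so using $\Phi'(p_0)$ in the expansion gives
\[
|\lambda_{g+\xi}-\lambda_g+(\psi,\xi)|\lesssim\kappa\|\xi\|_{L^1}.
\]
Moreover $u_g-u_{g+\xi}=T\xi+T(\N_{f_0}(p_g)-\N_{f_0}(p_{g+\xi}))$. By (\ref{dp}), the last term is at most $C_2\|\xi\|_{L^1}$ in the maximum norm.

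Center $\omega$ at a maximum point of $|\psi|$. Take it so small that $|\psi|\ge\|\psi\|_\infty/2$ on $\omega$ and that the Green function of $\Omega$ exceeds $C_2+1$ on $\omega\times\omega$. The latter is possible because the Green function blows up on the diagonal. Then (\ref{pos}) holds for small $\kappa$.
\end{proof}

A \emph{state} consists of a finite list $w_1,\ldots,w_k\in C(\overline\Omega)$ and a triple $(f,g,\eps)$ such that
\[
f\in\F_r,\qquad f-f_0\in C_c^\infty(\omega\times\R),\qquad g\in C_c^\infty(\omega),\qquad 0<\eps\le1,
\]
both $f-f_0$ and $g$ are bounded by $\kappa(1-\eps)$, and
\[
f(x,t)=f_0(x,t)+g(x)\quad\text{on the tube }\{(x,t):|t-u_g(x)|\le\eps\}.
\]
Then $p_f=p_g$, and $u_g$ is smooth in $\Omega$ by interior regularity. The \emph{free set} and the \emph{occupation} of a state are
\[
G=\{x\in\omega:|w_j(x)-u_g(x)|>\eps\ \ \forall j\},\qquad
\mathcal I=\sum_{j}\big|\{x\in\omega:|w_j(x)-u_g(x)|\le\eps\}\big| .
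\]
The set $G$ is open and $|G|\ge|\omega|-\mathcal I$.

Fix $\theta\in C_c^\infty(-1,1)$ with $0\le\theta\le1$ and $\theta=1$ on $[-\frac12,\frac12]$. Fix $\alpha\in(0,1]$ with $\alpha\le\kappa/2$, $C_0\alpha\le1/4$ and $\alpha\|\theta^{(j)}\|_\infty\le\kappa$ for $j\le r$.

\begin{algorithm}\label{alg:update}
One Update of a State
\begin{enumerate}
\item Choose $\xi\in C_c^\infty(G)$ with $\|\xi\|_\infty\le\alpha\eps^r$, and choose $0<\eps^+\le\eps/4$.
\item Set $g^+=g+\xi$ and
$f^+(x,t)=f(x,t)+\xi(x)\,\theta\big((t-u_g(x))/\eps\big)$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:update}
An update produces a state with a smaller tube, so that $G\subset G^+$ and $\mathcal I^+\le\mathcal I$. It preserves the germ of $f(x,\cdot)$ at each $w_j(x)$.

Along an infinite sequence of updates, between which functions may be appended to the list, the nonlinearities converge uniformly to some $f^*\in\F_r$. For every state $(f,g,\eps)$ in the sequence, $\|f^*-f\|_\infty\le2\alpha\eps^r$, and $f^*$ has the same germs as $f$ along the functions listed in that state.
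\end{lemma}
\begin{proof}
The bound $\kappa(1-\eps^+)$ holds because $\alpha\le\kappa/2$. By (\ref{lip}), $\|u_{g^+}-u_g\|_\infty\le\eps/4$. So the new tube lies in $\{|t-u_g|\le\eps/2\}$, where $f^+=f_0+g^+$.

The increment $f^+-f$ is supported in the old tube, where all $t$-derivatives of $f-f_0$ vanish. Its $j$-th $t$-derivative is at most $\kappa\eps^{r-j}$ for $j\le r$. Hence $f^+\in\F_r$. The widths decrease geometrically, so the increments and their first $r-1$ derivatives in $t$ are uniformly summable. This gives $f^*\in\F_r$ and the bound on $f^*-f$.

Fix $x\in\omega$ and a listed $w_j$. As long as $(x,w_j(x))$ lies in the tube, $x\notin G$ and the increments vanish on $\{x\}\times\R$. Once this point is outside the tube, all later increments vanish on one fixed neighbourhood of it, because the tubes are closed and nested. So the germ is preserved, also in the limit.
\end{proof}

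The next lemma provides a load that given test functions cannot detect.

\begin{lemma}\label{lem:osc}
Let $S\subset\omega$ be open with $|S|\ge s>0$, let $y_1,\ldots,y_D\in L^2(\Omega)$ with $D\ge1$, and let $R=R_g$. There is $\xi\in C_c^\infty(S)$, orthogonal to every $y_i$, such that
\[
\|\xi\|_\infty\le1,\qquad \|T\xi\|_0\lesssim D^{-2/d},\qquad
\big|\{x\in S:|R\xi(x)|\ge cs^5D^{-2/d}\}\big|\ge cs^{10}.
\]
\end{lemma}
\begin{proof}
Fix $K_0$ with $\nu_{K_0+1}\ge2C_1$ and put $M=2D+K_0$. Let $L$ be the least integer with $L^d\ge4M/s$. Divide $\omega$ into $L^d$ equal cubes $Q_j$ of side $\ell$. Then $M\ell^d\le s/4$ and $\ell\gtrsim(s/D)^{1/d}$.

Let $Q_j'$ be the concentric open cube of side $(1-\frac{s}{4d})\ell$. These smaller cubes omit a part of $\omega$ of measure at most $s/4$. So there is $\chi\in C_c^\infty(S\cap\bigcup_jQ_j')$ with $0\le\chi\le1$ and $\int\chi\ge s/2$.

Consider $\xi=\chi\sum_jb_j\mathbf 1_{Q_j}$ with $b\in[-1,1]^{L^d}$. Require orthogonality to the $y_i$ and to the first $D+K_0$ Dirichlet eigenfunctions. These $M$ homogeneous equations define a nonempty polytope of vectors $b$, and we take a vertex of it. At a vertex, $|b_j|=1$ for all but at most $M$ indices.

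Let $v_j$ equal $1$ on $Q_j'$, vanish outside $Q_j$, and satisfy $|\nabla v_j|\le8d/(s\ell)$. For $v=\sum_jb_jv_j\in V$,
\[
\frac s4\le\sum_jb_j^2\int_{Q_j}\chi=(\xi,v)\le(T\xi,\xi)^{1/2}\|\nabla v\|_0\le(T\xi,\xi)^{1/2}\frac{8d}{s\ell}.
\]
Hence $(T\xi,\xi)\gtrsim s^4\ell^2\gtrsim s^5D^{-2/d}$. The orthogonality to eigenfunctions gives
\[
\|T\xi\|_0\le\nu_{D+1}^{-1}\lesssim D^{-2/d},\qquad C_1\|T\xi\|_0^2\le\tfrac12(T\xi,\xi).
\]
By (\ref{R}), therefore,
\[
\int_S|R\xi|\ge(R\xi,\xi)\ge c's^5D^{-2/d},\qquad \|R\xi\|_0\lesssim D^{-2/d}.
\]
Let $A$ be the subset of $S$ where $|R\xi|\ge\frac12c's^5D^{-2/d}$. Since $|S|\le1$, we have $\frac12c's^5D^{-2/d}\le\int_A|R\xi|\lesssim|A|^{1/2}D^{-2/d}$. Thus $|A|\gtrsim s^{10}$.
\end{proof}

\begin{theorem}\label{thm:one}
Consider a state with $|G|\ge m>0$, and a correction step of size $D$ whose solution for $f$ is $(\mu,w)$. There is an update with
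\[
\eps^+=c_1m^{31}D^{-2/d}\eps^r
\]
such that $(\mu,w)$ also satisfies (\ref{step}) for $f^+$, and the free set has measure at least $m/8$ after $w$ is appended to the list.
\end{theorem}
\begin{proof}
If $\xi$ is orthogonal to the $D$ functions $\theta((w-u_g)/\eps)\,y_i$, the update changes none of the numbers in (\ref{step}). We use Lemma \ref{lem:osc} with these functions and $s=m/2$. Let $\eta=cs^5D^{-2/d}$ be the threshold in that lemma.

Put $S_1=G$. While $|G\setminus S_j|<m/2$, we have $|S_j|\ge m/2$, so the lemma gives a function $\xi_j$ for $S_j$. We then define the open set $S_{j+1}=\{x\in S_j:|R\xi_j(x)|<\eta\}$. Each round removes measure $\gtrsim m^{10}$, so the process stops after $J\lesssim m^{-10}$ rounds. We obtain a set $A\subset G$ with $|A|\ge m/2$ on which $\max_j|R\xi_j|\ge\eta$.

For $a>0$ and independent uniform signs $\sigma_j$, let
\[
\xi=\frac aJ\sum_{j=1}^J\sigma_j\xi_j,\qquad b=\frac{a\eta}J\gtrsim am^{15}D^{-2/d}.
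\]
At each $x\in A$, reversing a suitable sign changes $R\xi(x)$ by at least $2b$. Hence $|u_g-R\xi-w|\ge b$ at $x$ with probability at least $1/2$. Fix signs for which this inequality holds on a subset of $A$ of measure at least $m/4$.

Take $a=c\,m^{16}\eps^r$ with $c\le\alpha$, so that $\xi$ is allowed in Algorithm \ref{alg:update}. We have $\|T\xi\|_0\lesssim aD^{-2/d}$. By (\ref{rem}) and Chebyshev's inequality,
\[
\big|\{|u_{g+\xi}-u_g+R\xi|\ge b/2\}\big|\lesssim\big(a^2D^{-4/d}/b\big)^2\lesssim a^2m^{-30}.
\]
For small $c$ this measure is at most $m/8$. So $|u_{g+\xi}-w|>b/2\gtrsim m^{31}D^{-2/d}\eps^r$ on a subset of $G$ of measure at least $m/8$. For a small $c_1\le1/4$, this subset lies in the new free set.
\end{proof}

\section{Two resisting steps based on a nonnegative load}
Theorem \ref{thm:one} may reduce the measure of the free set by a constant factor. For $r=1$ this loss must not accumulate, and the first step of this section repairs it. The second step moves the eigenpair away from a given output.

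In both steps the state has $|G|\ge m>0$. We fix $\chi\in C_c^\infty(G)$ with $0\le\chi\le1$ and $\int\chi\ge m/2$, and put $\xi_s=s\alpha\eps^r\chi$ for $0\le s\le1$. By (\ref{pos}), for $s<s'$,
\begin{equation}\label{mono}
\begin{gathered}
u_{g+\xi_s}-u_{g+\xi_{s'}}\ge\tfrac12(s'-s)\alpha m\eps^r\ \text{ on }\omega,\\
|\lambda_{g+\xi_s}-\lambda_{g+\xi_{s'}}|\gtrsim(s'-s)m\eps^r .
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:restore}
If $r=1$, there is an update with $\eps^+=\alpha m\eps/12$ and $\mathcal I^+\le\mathcal I/3$.
\end{theorem}
\begin{proof}
Fix $x\in\omega$ and $j$. By (\ref{mono}), the set of $s\in[0,1]$ with $|w_j(x)-u_{g+\xi_s}(x)|\le\eps^+$ has length at most $4\eps^+/(\alpha m\eps)=1/3$. It is empty unless $|w_j(x)-u_g(x)|\le\eps$, because the tubes are nested. Integrate over $x$ and sum over $j$. The mean of $\mathcal I^+$ over $s$ is then at most $\mathcal I/3$, so some $\xi_s$ has the required property.
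\end{proof}

\begin{theorem}\label{thm:output}
For any $(\widehat\lambda,\widehat u)\in\R\times L^2(\Omega)$ there is an update with $\eps^+=c_2m\eps$ and the following property. If $f'\in\F_r$ and $\|f'-f^+\|_\infty\le2\alpha(\eps^+)^r$, then the eigenpair $(\lambda',u')$ of $f'$ satisfies
\[
\min\{|\lambda'-\widehat\lambda|,\ \|u'-\widehat u\|_0\}\gtrsim m\eps^r .
\]
\end{theorem}
\begin{proof}
Consider $s=0,\frac12,1$. By (\ref{mono}), the three eigenvalues are pairwise at least $4cm\eps^r$ apart, and so are the three eigenfunctions in $L^2$. At most one eigenvalue is closer than $2cm\eps^r$ to $\widehat\lambda$, and at most one eigenfunction is that close to $\widehat u$. Use a remaining value of $s$.

By (\ref{lip}), passing from $f^+$ to $f'$ moves the eigenpair by at most $Cc_2m\eps^r$. This is at most $cm\eps^r$ for a small $c_2\le1/4$.
\end{proof}

\section{Optimal error of correction schemes}
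We now combine the resisting steps. For sizes $D_1,D_2,\ldots$ put
\[
q_n=r+r^2+\cdots+r^n,\qquad \Theta_n=\prod_{k=1}^nD_k^{-(2/d)\,r^{n+1-k}} .
\]
For $r=1$ these are $q_n=n$ and $\Theta_n=(D_1\cdots D_n)^{-2/d}$.

\begin{algorithm}\label{alg:adv}
Resisting Scheme
\begin{enumerate}
\item Start with $(f,g,\eps)=(f_0,0,1)$ and the empty list.
\item Do $k=1,2,\ldots$

(a) Apply Theorem \ref{thm:one} to the $k$-th step of the given correction scheme. Return the answer for $f^+$ and append its function $w_k$ to the list.

(b) Apply Theorem \ref{thm:output} to the output $(\widehat\lambda_k,\widehat u_k)$.

(c) If $r=1$, apply Theorem \ref{thm:restore}.

End Do
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:lower}
Under Assumptions A and B there is $c>0$ with the following property. For every correction scheme there is $f\in\F_r$ whose eigenpair $(\lambda,u)$ satisfies
\begin{equation}\label{lower}
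\min\{|\lambda-\widehat\lambda_n|,\ \|u-\widehat u_n\|_0\}\ge c^{q_n}\Theta_n,\qquad\forall n\ge1 .
\end{equation}
Here $D_k$ are the sizes that the scheme chooses on this $f$. For any finite range of $n$, one can take $f-f_0\in C_c^\infty(\Omega\times\R)$.
\end{theorem}
\begin{proof}
Let $\eps_k$ be the width after round $k$ of Algorithm \ref{alg:adv}, with $\eps_0=1$.

Suppose $r=1$. We claim that $\mathcal I\le|\omega|/2$ at the start of every round. This is true initially, and it allows $m=|\omega|/2$ in (a). After (a) we have $|G|\ge|\omega|/16$ and $\mathcal I\le3|\omega|/2$, since one function has been appended. So $m=|\omega|/16$ is allowed in (b) and (c), and (c) restores $\mathcal I\le|\omega|/2$. All losses are fixed constants, and hence
\[
\eps_k\ge cD_k^{-2/d}\eps_{k-1},\qquad \eps_n\ge c^n\Theta_n .
\]

Suppose $r\ge2$. In round $k$ use $m=8^{1-k}|\omega|$ in (a) and $m=8^{-k}|\omega|$ in (b). Then $\eps_k\ge c^kD_k^{-2/d}\eps_{k-1}^r$ with a constant $c<1$. Since $\sum_{k\le n}kr^{n+1-k}\le4r^n\le4q_n$, we get
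\[
\eps_n^r\ge c^{4q_n}\Theta_n .
\]

Let $f$ be the limit given by Lemma \ref{lem:update}. Its germs along each $w_k$ are those that were returned. So $(\mu_k,w_k)$ still satisfies (\ref{step}), and it is the only solution. By induction on $k$, the scheme run on $f$ poses the same steps, receives the same answers and produces the same outputs.

By Lemma \ref{lem:update}, $f$ is close enough to the nonlinearity produced by (b) in round $n$ for Theorem \ref{thm:output} to apply. Both errors of the $n$-th output are therefore $\gtrsim\eps_n^r$. This proves (\ref{lower}) after decreasing $c$. Stopping after finitely many rounds gives a smooth $f$.
\end{proof}

To show that (\ref{lower}) is sharp for every $r$, we need a finite rank approximation of $T$ in the maximum norm. Estimates of this kind are classical \cite{Pinkus}, and we include a proof for convex polytopes.

\begin{lemma}\label{lem:rank}
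For all large $D$ there is an operator $T_D\xi=\sum_{i=1}^D(\xi,y_i)\psi_i$, with $y_i\in L^2(\Omega)$ and $\psi_i\in C(\overline\Omega)$, such that $\|(T-T_D)\xi\|_\infty\lesssim D^{-2/d}\|\xi\|_\infty$ on $C(\overline\Omega)$.
\end{lemma}
\begin{proof}
Let $Z=(I-\tau\Delta)^{-1}$ with Dirichlet conditions, and let $\|\xi\|_\infty\le1$. If $\varrho$ is the distance to the hyperplane of a face of $\Omega$, then $1-e^{-\varrho/\sqrt\tau}$ is a barrier for $\pm Z\xi$. Hence
\[
|Z\xi(x)|\le\min\{1,\operatorname{dist}(x,\partial\Omega)/\sqrt\tau\},\qquad |\Delta Z\xi|\le2/\tau .
\]
We use the interior estimate $|\nabla v(x)|\lesssim t^{-1}\sup_{B_t(x)}|v|+t\sup_{B_t(x)}|\Delta v|$ \cite[Section 3.4]{GT} with $t=\min\{\operatorname{dist}(x,\partial\Omega),\sqrt\tau\}$. It gives $\|\nabla Z\xi\|_\infty\lesssim\tau^{-1/2}$.

Choose $V_H$ with $\dim V_H\le D$ and $H\lesssim D^{-1/d}$, and let $\Pi$ be its nodal interpolation. For $\tau=CH^2$ with $C$ large, $K=(I-\Pi)Z$ has norm at most $1/2$ on $C(\overline\Omega)$. The identity $T=ZT+\tau Z$ gives
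\[
T=(I-K)^{-1}\Pi ZT+\tau(I-K)^{-1}Z .
\]
The first term has the required form, and the second has norm at most $2\tau$.
\end{proof}

\begin{algorithm}\label{alg:taylor}
Correction Scheme based on Taylor Expansion

Set $\widehat p_0=p_0$ and $z_0=\N_{f_0}(p_0)$. Let $D_0$ be a large constant. For $k=1,2,\ldots$:
\begin{enumerate}
\item If $D_k<D_0$, set $(\mu_k,w_k)=\widehat p_{k-1}$. Otherwise find $(\mu_k,w_k)\in B_\infty$ with
\[
\|w_k\|_0=1,\qquad w_k=T_{D_k}\N_f(\mu_k,w_k)+(T-T_{D_k})z_{k-1}.
\]
\item Let $f_k(x,\cdot)$ be $f_0(x,\cdot)$ plus the Taylor polynomial of degree $r-1$ of $(f-f_0)(x,\cdot)$ at $w_k(x)$. Output the eigenpair $\widehat p_k=(\widehat\lambda_k,\widehat u_k)\in B_\infty$ of $f_k$, and set $z_k=\N_{f_k}(\widehat p_k)$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Under Assumptions A and B, for any sizes $D_k\ge1$, Algorithm \ref{alg:taylor} is a correction scheme with these sizes, and
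\[
|\lambda-\widehat\lambda_n|+\|u-\widehat u_n\|_1\le C^{q_n}\Theta_n,\qquad\forall f\in\F_r,\ n\ge1 .
\]
\end{theorem}
\begin{proof}
For $|t-w_k(x)|\le1$, the Taylor polynomial and its $t$-derivative are bounded by $3\kappa$. As $\rho\le1/2$, Lemma \ref{lem:stab} defines $\widehat p_k$, and the $z_k$ are uniformly bounded.

The equation in Step 1 corresponds to
\[
\Psi(p)=-T(f-f_0)(\cdot,w)-(T-T_{D_k})(\N_f(p)-z_{k-1}).
\]
So it is uniquely solvable if $D_0$ is large. It involves $f$ only through $D_k$ moments, and Step 2 uses only the answer. Hence the algorithm is a correction scheme.

Put $e_k=\|\N_f(p_f)-z_k\|_\infty+|\lambda-\widehat\lambda_k|$, so that $e_0\lesssim1$. The residual of $p_f$ in Step 1 is $(T-T_{D_k})(\N_f(p_f)-z_{k-1})$. By (\ref{stab}) and Lemma \ref{lem:rank},
\[
\|u-w_k\|_\infty\lesssim D_k^{-2/d}e_{k-1}.
\]
This also holds for $D_k<D_0$, because $u-\widehat u_{k-1}=T(\N_f(p_f)-z_{k-1})$.

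Taylor's theorem gives $\|f(\cdot,u)-f_k(\cdot,u)\|_\infty\le\kappa\|u-w_k\|_\infty^r$. By (\ref{stab}), $\|p_f-\widehat p_k\|_\infty\lesssim\|u-w_k\|_\infty^r$, and then $e_k\lesssim\|u-w_k\|_\infty^r$. Thus $e_k\le(CD_k^{-2/d}e_{k-1})^r$. Iterating this inequality and using $\|u-\widehat u_n\|_1\lesssim e_n$ completes the proof.
\end{proof}

\begin{remark}
Step 2 is free in the sense of Definition \ref{def:scheme}, and it can be approximated by linear solves through the iteration in Lemma \ref{lem:stab}. We make no claim about its arithmetic cost. For $r=1$, the next section gives a practical method with the same rate.
\end{remark}

\section{Work estimate and coarse mesh condition of the multigrid scheme}
In this section we return to the method of \cite{Xie}. We first check that its fixed-point correction contracts with order $H^2$ on $\F_1$. For linear problems this is due to Dang et al.\ \cite{Dang}, and the short proof below adapts their idea.

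\begin{theorem}\label{thm:xie}
Let $f\in\F_1$, $V_H\subset V_h$, $H\le H_0$ and $p\in B_0$. Let $\widetilde u\in V_h$ satisfy $\|\widetilde u-T_{V_h}\N_f(p)\|_1\le\tau$, and put $W=V_H+\operatorname{span}\{\widetilde u\}$. Then
\[
\|p_{V_h}-p_W\|_0\lesssim H^2\|p_{V_h}-p\|_0+H\tau,\qquad
\|u_{V_h}-u_W\|_1\lesssim H\|p_{V_h}-p\|_0+\tau .
\]
\end{theorem}
\begin{proof}
Since $\widetilde u\in W$,
\[
(I-P_W)u_{V_h}=(T_{V_h}-T_W)\big(\N_f(p_{V_h})-\N_f(p)\big)+(I-P_W)\big(T_{V_h}\N_f(p)-\widetilde u\big).
\]
Apply (\ref{fem}) and (\ref{gal}).
\end{proof}

With exact linear solves and coarse mesh sizes $H_1,\ldots,H_n\le H_0$, the eigenvalue and $L^2$ errors are thus at most $C\prod_kCH_k^2+Ch^2$. Since $H_k^2\approx D_k^{-2/d}$, this matches (\ref{lower}) for $r=1$ down to the discretization error. In particular, neither Newton corrections nor adaptive coarse spaces improve the worst-case order on $\F_1$.

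\begin{corollary}\label{cor:work}
Suppose that after $n$ steps a correction scheme has eigenvalue error at most $C_*N^{-2/d}$ for every smooth $f\in\F_r$. If $r=1$, then on some such $f$,
\begin{equation}\label{product}
\prod_{k=1}^n(CD_k)\ge C_*^{-d/2}N .
\end{equation}
If all sizes are at most $M$, then $n\ge\Lambda$ for $r=1$ and $2r^n\ge\Lambda$ for $r\ge2$, where $\Lambda=\log(C_*^{-d/2}N)/\log(CM)$. The same holds with the $L^2$ error of the eigenfunction in place of the eigenvalue error.
\end{corollary}
\begin{proof}
Raise $c^{q_n}\Theta_n\le C_*N^{-2/d}$ to the power $-d/2$, and use $q_n\le2r^n$ for $r\ge2$.
\end{proof}

\begin{remark}
The term $M_H\log N_n$ in the work estimate of \cite[Theorem 6.1]{Xie} counts coarse solves. By (\ref{product}), no correction scheme with steps of bounded size can use $o(\log N)$ steps on $\F_1$. A scheme with a fixed number $n$ of steps needs one of size $\gtrsim N^{1/n}$.

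For $r=2$ and $n=1$, (\ref{lower}) has order $H^4$. This is the order familiar from a coarse solve followed by a Newton step \cite{Xu}. On $\F_2$, no other use of the same information improves it.
\end{remark}

Finally, let $V_H\subset V_{h_1}\subset V_{h_2}\subset\cdots$ with $H\le H_0$, $h_k=\beta^{1-k}h_1$ and $\beta>1$. The multigrid scheme \cite[Algorithm 5.1]{Xie} starts from $p_{V_{h_1}}$ and makes one correction per level. With the fixed-point step, it passes from level $k$ to level $k+1$ as in Theorem \ref{thm:xie}, with $h=h_{k+1}$ and $\tau\lesssim h_k^2$. We denote its iterates by $(\lambda_{h_k},u_{h_k})$.

\begin{corollary}\label{cor:mesh}
There are $c_3,C_3>0$, independent of $\beta$ and $H$, such that the following holds for $s\in\{1,2\}$.
\begin{enumerate}
\item If $\beta^sH^2\le c_3$, then this multigrid scheme satisfies, for all $f\in\F_1$ and all $n$,
\[
|\lambda-\lambda_{h_n}|+\|u-u_{h_n}\|_0\le C_\beta h_n^s,\qquad \|u-u_{h_n}\|_1\le C_\beta h_n .
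\]
\item If $\beta^sH^2\ge C_3$, then for every correction scheme with $D_1\le\dim V_{h_1}$ and $D_k\le\dim V_H+1$ for $k\ge2$, there is $f\in\F_1$ with
\[
h_n^{-s}\min\{|\lambda-\widehat\lambda_n|,\ \|u-\widehat u_n\|_0\}\to\infty .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Put $e_k=|\lambda-\lambda_{h_k}|+\|u-u_{h_k}\|_0$. From (\ref{fem}), (\ref{gal}) and Theorem \ref{thm:xie} we get $e_1\lesssim h_1^2$ and
\[
e_{k+1}\le CH^2e_k+Ch_k^2,\qquad \|u-u_{h_{k+1}}\|_1\lesssim h_k+e_k .
\]
If $C\beta^sH^2\le1/2$, then $e_k/h_k^s$ stays bounded, which proves the first claim. In the second case, (\ref{lower}) gives errors of at least
\[
ch_1^2(cH^2)^{n-1}=ch_1^{2-s}(c\beta^sH^2)^{n-1}h_n^s .
\]
Take $C_3=2/c$.
\end{proof}

\begin{remark}
In \cite[Theorem 5.1]{Xie} the stated condition is that $\beta\eta_a^2(V_H)$ be small, while the proof uses smallness of $\beta^2\eta_a(V_H)$. Here $\eta_a(V_H)\approx H$. On $\F_1$, the first condition is the sharp one for the $H^1$ error, but for large $\beta$ it does not give the eigenvalue and $L^2$ estimates. The second gives them but is stronger than necessary. The sharp condition for these two estimates is that $\beta H$ be small.
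\end{remark}

\section{Concluding remarks}
We have determined, up to the constant in each factor of (\ref{law}), the best worst-case error of deterministic correction schemes near a nondegenerate eigenpair. For Lipschitz nonlinearities, a nonlinear problem of size $D$ can guarantee an error reduction of order $D^{-2/d}$ and no more, and the multilevel correction step achieves this.

The lower bound counts steps and their sizes, not arithmetic operations. It concerns a class of nonlinearities, so it does not restrict a method that exploits an explicit formula for one particular $f$. Randomized schemes and nonconvex domains are not treated here.

\end{document}
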